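# The Price of Robustness in Online MDPs with Transition Prototypes

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Qi and Shen (2024) study episodic MDPs in which each layer's kernel is one of finitely many known prototypes, whose gaps at different state-action pairs agree up to a factor $\gamma$. Every action is then informative, and their learner plays the maximin policy in every episode. We ask what this costs, and how much is recovered if a fraction $\alpha$ of the episodes may use another policy. We determine the minimax regret for every $\alpha$, horizon $L$, number of episodes $T$, number of prototypes and $\gamma\ge4$, up to logarithms and a polynomial in the number $b$ of successors of a state-action pair. Exploration starts to pay at $\alpha=1/(\gamma^2L)$, and beyond this point the exponents depend on $b$. With two successors, the regret falls from $\gamma L^2\sqrt T$ at $\alpha=0$ to $\gamma^{1/3}L^{3/2}\sqrt T$ at $\alpha=1$. For constant $\gamma$ and $\alpha\ge1/L$, it is $\alpha^{-1/b}L^{2-1/b}\sqrt T$. A backward-induction algorithm attains the whole trade-off.

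## 1 Introduction

A decision-maker with several candidate models of a system may be required to follow the policy that is best in the worst case. A hospital, for instance, may have to use the protocol with the strongest guarantee over all models not yet refuted, except for a limited number of patients enrolled in a trial. Routine treatment already produces evidence about the models. It is therefore unclear how much the trial adds.

The prototype model of Sun, Qi and Shen (2024) makes this question precise. Under their structural assumption, two prototypes that differ by $\varepsilon$ at one state-action pair differ by at least $\varepsilon/\gamma$ at every pair of the layer. Their algorithm RPO-AAS always plays the robust policy and has regret $\tilde O(\gamma L^2\sqrt{|\mathcal S||\mathcal A|T})$. They obtain the same bound for a non-robust algorithm and conclude that robustness loses no efficiency.

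That conclusion compares two upper bounds. We compare optimal rates, letting the learner depart from the robust policy in at most $\alpha T$ episodes. The answer comes from a packing constraint. Many prototypes that must stay apart at every pair cannot all remain close to the truth in a simplex of dimension $b-1$. This limits the number of hypotheses that exploration has to test.

Our contributions are the following.

1. We give an algorithm with regret $\tilde O(b^2\sqrt{L^3DT})$, where $D$ is the explicit function of the parameters in (3). The bound is free of $|\mathcal S|$ and $|\mathcal A|$ and has no burn-in term.
2. We prove a matching lower bound for every $\alpha\in[0,1]$. It holds for every valid way of constructing ambiguity sets.
3. We deduce that robustness has a polynomial price for every fixed $b$. For $b=2$, the branching of the GridWorld used by Sun et al., the ratio of the robust to the unconstrained rate is $\gamma^{2/3}\sqrt L$ when prototypes are plentiful.

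## 2 Related Work

Planning with several candidate MDPs is studied by Steimle et al. (2021). The online model and its structural assumption are due to Sun et al. (2024), the closest earlier work. They give no lower bound and do not consider an exploration budget.

For tabular MDPs with $S$ states per layer and $A$ actions, the optimal regret is of order $\sqrt{L^3SAT}$ for large $T$ (Azar et al. 2017; Domingues et al. 2021; Zamir et al. 2026). Optimistic likelihood methods replace $SA$ by an eluder dimension (Russo and Van Roy 2013; Liu et al. 2023; Wang et al. 2024), which can be localized (Bakhtiari et al. 2025). The generic bounds on that dimension grow with the number of prototypes or of state-action pairs. Our confidence sets and variance argument follow this literature. The new step in the upper bound is Lemma 4, an eluder-type count that uses packing and also draws on the non-exploratory episodes.

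Greedy play succeeds in bandits where every arm is informative (Mersereau et al. 2009; Atan et al. 2015), and Slivkins et al. (2025) characterize when its regret is sublinear. Jun and Zhang (2020) use pessimism to guide exploration in structured bandits. Conservative bandits (Wu et al. 2016) constrain cumulative reward relative to a fixed baseline. Song et al. (2026) study a robustness–exploration trade-off in Bayesian tabular MDPs. To our knowledge, the dependence on $\alpha$ and the exponents in $b$ found here have not appeared before.

Our performance certificates are in the spirit of Dann et al. (2019). The lower bound uses three classical devices: a reference environment (Auer et al. 2002), transitions with probability of order $1/L$ (as in Azar et al. 2013), and Cantor-type embeddings of binary strings.

## 3 Problem Formulation and Preliminaries

### 3.1 Problem Formulation

**Loop-free MDP.** The finite state space has layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_L=\{s_L\}$, with $L\ge2$, and each transition moves to the next layer. The action set $\mathcal A$ is finite. Write $\mathcal X_l=\mathcal S_l\times\mathcal A$. The rewards $r(x)\in[0,1]$ are known.

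**Transition prototypes.** Layer $l$ has a known family of kernels $\{P^k:k\in\mathcal K_l\}$ with $|\mathcal K_l|\le K$. The true kernel $P_0$ uses an unknown prototype $k_l^*$ in each layer, and every combination is possible. A *successor* of $x$ is a state that some prototype reaches from $x$ with positive probability. Each pair has at most $b$ successors. We take $K,b\ge2$ and $\gamma\ge1$.

**Assumption 1.** For every layer $l$, all $k,k'\in\mathcal K_l$ and all $x,x'\in\mathcal X_l$,
$$\|P^k(x)-P^{k'}(x)\|_1\le\gamma\,\|P^k(x')-P^{k'}(x')\|_1 .$$

This is the assumption of Sun et al., required to hold whichever prototype is true. They impose it only for $k'=k_l^*$. If $\gamma$ is known, their version reduces to ours: delete each prototype that would violate it if it were the truth.

In episode $t$ the learner chooses a policy $\pi_t:\mathcal S\to\mathcal A$, using past trajectories and private randomness. It observes the states $s_{t,l}$ and pairs $x_{t,l}$ visited. With $V^\pi$ and $V^*$ denoting values under $P_0$, its regret is
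$$\mathrm{Reg}=\sum_{t=1}^T\big(V^*(s_0)-V^{\pi_t}(s_0)\big).$$

### 3.2 Preliminaries

**Robust learners.** Given nonempty sets $\mathcal K_{l,t}\subseteq\mathcal K_l$, define $\underline V_t^\pi(s_L)=0$ and
$$\underline V_t^\pi(s)=r(x)+\min_{k\in\mathcal K_{l,t}}P^k(x)\,\underline V_t^\pi,\qquad x=(s,\pi(s))\in\mathcal X_l,$$
where $P(x)V=\sum_{s'}P(s'|x)V(s')$. Define $\overline V_t^\pi$ with $\max$ in place of $\min$. A policy is *robust* if it maximizes $\underline V_t^\pi$ at every state, and *optimistic* if it maximizes $\overline V_t^\pi$ at every state. Both exist by backward induction (Iyengar 2005; Nilim and El Ghaoui 2005). Denote the two maximal values at $s_0$ by $\underline V_t$ and $\overline V_t$.

**Definition 1.** Fix $\delta\in(0,1/8]$ and $\alpha\in[0,1]$ with $\alpha T$ an integer. A learner is *$\alpha$-robust* if it announces nonempty sets $\mathcal K_{l,t}$ before each episode and satisfies two conditions:

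- Whatever the true prototypes, with probability at least $1-\delta$ we have $k_l^*\in\mathcal K_{l,t}$ for all $l$ and $t$.
- On every history, $\pi_t$ is robust for the announced sets in all but at most $\alpha T$ episodes.

The case $\alpha=0$ is the design of RPO-AAS. Every learner is $1$-robust, since it can announce the full sets. The minimax regret is
$$\mathfrak R_\alpha=\sup_{\text{instances}}\ \inf_{\alpha\text{-robust learners}}\ \max_{k^*}\ \mathbb E[\mathrm{Reg}],$$
where the supremum ranges over all state spaces, action sets, rewards and prototype families with parameters $(L,K,b,\gamma)$.

**The rate.** Put $\Gamma=\alpha\gamma^2L$ and $z=\gamma^2L\min\{1,\alpha\gamma^2\}$, so that $\Gamma\le z\le\gamma^2\Gamma$. For $\Gamma>1$ and $n>0$, let
$$\Psi(n)=\min\Big\{K,\ \Big(\frac\Gamma n\Big)^{\frac{b-1}2},\ \Big(\frac zn\Big)^{\frac{b-2}2}\max\Big\{1,\frac\gamma{\sqrt n}\Big\}\Big\}.\tag{1}$$
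This function is nonincreasing. Its unique fixed point is
$$N=\min\Big\{K,\ \Gamma^{\frac{b-1}{b+1}},\ \max\big\{z^{\frac{b-2}b},\,(\gamma^2z^{b-2})^{\frac1{b+1}}\big\}\Big\}\in[1,\Gamma].\tag{2}$$
Define
$$D=\begin{cases}\gamma^2L,&\Gamma\le1,\\ N/\alpha,&\Gamma>1,\end{cases}\qquad\qquad \mathcal R=\min\{LT,\sqrt{L^3DT}\}.\tag{3}$$
Note that $1\le D\le\gamma^2L$. We will show that $\mathcal R$ is the minimax rate.

**Notation.** Set $\lambda=\ln(3KLT/\delta)$ and $\beta=3\lambda$. The letter $C$ denotes absolute constants. Let
$$\mathsf H_k(x)^2=\sum_{s'}\Big(\sqrt{P^k(s'|x)}-\sqrt{P_0(s'|x)}\Big)^2.$$
By Cauchy–Schwarz,
$$|P^k(s'|x)-P_0(s'|x)|\le\tfrac12\|P^k(x)-P_0(x)\|_1\le \mathsf H_k(x).\tag{4}$$

## 4 The RPO-PE Algorithm

The algorithm eliminates prototypes by likelihood and spaces its exploratory episodes evenly. It needs neither $\gamma$ nor $b$. If $\alpha>0$, let $q=\lceil1/\alpha\rceil$ and $\mathcal E=\{1,1+q,1+2q,\dots\}\cap[T]$. If $\alpha=0$, let $\mathcal E=\emptyset$. In both cases $|\mathcal E|\le\alpha T$.

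> **Algorithm 1: Robust Policy Optimization with Periodic Exploration (RPO-PE)**
>
> Set $\mathcal K_{l,0}=\mathcal K_l$. For $t=1,\dots,T$:
>
> 1. For each layer $l$, compute $\ell_{l,t}(k)=\sum_{i<t}\ln P^k(s_{i,l+1}|x_{i,l})$.
> 2. Set $\mathcal K_{l,t}=\{k\in\mathcal K_{l,t-1}:\ \ell_{l,t}(k)\ge\max_{j\in\mathcal K_{l,t-1}}\ell_{l,t}(j)-\lambda\}$.
> 3. Compute an optimistic policy $\overline\pi_t$ and a robust policy $\underline\pi_t$.
> 4. Play $\pi_t=\overline\pi_t$ if $t\in\mathcal E$, and $\pi_t=\underline\pi_t$ otherwise.
> 5. Report $\mathrm{gap}_t=\overline V_t-\underline V_t^{\pi_t}(s_0)$.

The first lemma shows that RPO-PE is $\alpha$-robust. All proofs are in the appendix.

**Lemma 1.** With probability at least $1-2\delta/(3T)$, the following event $\mathcal G$ holds. For all $l$ and $t$, we have $k_l^*\in\mathcal K_{l,t}$, and
$$\sum_{i<t}\mathsf H_k(x_{i,l})^2\le\beta\quad\text{for every }k\in\mathcal K_{l,t}.\tag{5}$$

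Let $W_t=\overline V_t-\underline V_t^{\overline\pi_t}(s_0)$ be the *width* of the optimistic policy. It controls the loss of all later robust policies.

**Proposition 1.** The quantity $\overline V_t-\underline V_t$ is nonincreasing in $t$ and at most $\mathrm{gap}_t$. For $t\in\mathcal E$, $\mathrm{gap}_t=W_t$. For $t\notin\mathcal E$, $\mathrm{gap}_t\le\min_{i\le t}W_i$. On $\mathcal G$, $V^*(s_0)-V^{\pi_t}(s_0)\le\mathrm{gap}_t$.

## 5 Theoretical Results

### 5.1 Analysis of Regret

We bound the width in two ways. The first uses only that every action is informative.

**Lemma 2.** On $\mathcal G$, $W_t\le2\gamma L^2\sqrt{\beta/(t-1)}$ for $t\ge2$.

The second measures uncertainty along the optimistic policy. For a successor $s'$ of $x\in\mathcal X_l$, define
$$w_t(x,s')=\max_{k\in\mathcal K_{l,t}}|P^k(s'|x)-P_0(s'|x)|,$$
$$y_t(x)=\max_{s'}\frac{w_t(x,s')^2}{P_0(s'|x)+1/L+w_t(x,s')}\in[0,1].$$
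Let $Y_t$ be the expectation of $\sum_ly_t(x_l)$ over a fresh trajectory of $\overline\pi_t$ under $P_0$.

**Lemma 3.** On $\mathcal G$, $W_t\le5bL\sqrt{Y_t}$.

The main step shows that, in exploratory episodes, each layer behaves as if it had only about $N$ prototypes.

**Lemma 4 (Packing).** Suppose $\Gamma>1$. On $\mathcal G$, every layer $l$ satisfies
$$\sum_{t\in\mathcal E}y_t(x_{t,l})\le Cb^2N\lambda^3.$$

Together these lemmas give the upper bound.

**Theorem 1.** With probability at least $1-\delta/T$, the event $\mathcal G$ holds and RPO-PE satisfies
$$\mathrm{Reg}\le\sum_{t=1}^T\mathrm{gap}_t\le Cb^2\lambda^{3/2}\,\mathcal R.$$
Consequently $\mathfrak R_\alpha\le Cb^2\lambda^{3/2}\mathcal R$.

### 5.2 Finite-Sample Guarantee

The final robust policy has an error bound that the learner can compute.

**Theorem 2.** With probability at least $1-\delta/T$,
$$V^*(s_0)-V^{\underline\pi_T}(s_0)\le\overline V_T-\underline V_T\le Cb^2\lambda^{3/2}\sqrt{L^3D/T}.$$

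For $b=2$ and $\alpha=1$, the robust policy is thus certified $\epsilon$-optimal after $\tilde O(\gamma^{2/3}L^3/\epsilon^2)$ episodes. The guarantee of Sun et al., obtained without exploration, requires $\tilde O(\gamma^2L^4|\mathcal S||\mathcal A|/\epsilon^2)$ episodes.

## 6 Extension to All Learners: A Matching Lower Bound

The hard instance has one safe action and $n$ risky actions. A risky action ends all future reward with probability about $1/L$. Prototype $k$ lowers this probability by $\varepsilon$ for action $k$.

An informal calculation explains (1). Finding the good action within $\alpha T$ trials is hard when $\varepsilon^2\approx n/(\alpha LT)$. Assumption 1 forces the prototypes to be $\varepsilon/\gamma$ apart at every pair, and these differences must be too small to detect.

- At the safe action, $T$ observations locate each of $b-1$ coordinates to within $T^{-1/2}$. This leaves room for $(\Gamma/n)^{(b-1)/2}$ prototypes.
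- At risky actions, the rare coordinate is located to within $(\alpha LT)^{-1/2}$. The other $b-2$ are located to within $\min\{\alpha^{-1/2},\gamma\}T^{-1/2}$. This gives the last term of (1).

The two boxes have different shapes. We must place the same prototypes in both while keeping *all* pairwise distances comparable. The next lemma does this.

Let $d=b-1$. For $v\in\mathbb R^d$, put $\varphi(v)=(v_1,\dots,v_d,-\sum_cv_c)\in\mathbb R^b$. Let $\mathbf e_c$ be the unit vectors of $\mathbb R^d$.

**Lemma 5 (Compatible codes).** Let $\gamma\ge4$. There are an integer $n$ with $\max\{2,\alpha D/2^9\}\le n\le K$ and maps $f,g:[n]\to[0,8\gamma\sqrt L]^d$ with the following properties, where $f^i(k)=f(k)-\frac\gamma4\mathbf 1\{k=i\}\mathbf e_d$.

(a) For every $k$, the last coordinate satisfies $f_d(k)\le\gamma/16$, and
$$\|g(k)\|_\infty^2+\alpha\|f(k)\|_\infty^2+\alpha Lf_d(k)^2\le C(b\ln K)^2\,\gamma^2L/D.$$

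(b) For $k\ne k'$, the numbers $\|\varphi(g(k)-g(k'))\|_1$ and $\|\varphi(f^i(k)-f^i(k'))\|_1$, $i\in[n]$, are all within a factor $\gamma$ of one another.

**The instance.** For a small absolute constant $c_0>0$, set
$$L_1=\lfloor L/2\rfloor,\quad L_2=L-L_1,\quad u=\frac1{8L},$$
$$\varepsilon=\frac{c_0}{b^{5/2}\ln K}\min\Big\{\frac1L,\sqrt{\frac D{LT}}\Big\},\quad\Delta=\frac{4\varepsilon}\gamma.$$
Layers $1,\dots,L-1$ each have $b$ *live* and $b$ *dead* states, and $s_0$ is live. The actions are $0,1,\dots,n$.

Each layer $l\ge L_1$ has a single deterministic prototype. It preserves the type of the state, except for the final move to $s_L$. In these layers live states pay $1$ and dead states pay $0$.

Each layer $l<L_1$ has prototypes $k\in[n]$, defined as follows.

- *Safe pairs* are action $0$ at a live state and every action at a dead state. They pay $0$ and move to the $b$ states of the same type with law $\frac1b\mathbf 1+\Delta\varphi(g(k))$.
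- *Risky pairs* are actions $i\ge1$ at a live state. They pay $r_0=L_2(u-\varepsilon/2)$ and have law $\nu+\Delta\varphi(f^i(k))$. Here coordinate $d$ is a fixed dead state, with $\nu_d=u$. The other $b-1$ coordinates are fixed live states, each of $\nu$-mass $(1-u)/(b-1)$.

**Lemma 6.** For small enough $c_0$, this is a valid instance with parameters $(L,K,b,\gamma)$. At each layer $l<L_1$:

(a) Every transition probability is at least half of its base value, given by $\frac1b\mathbf 1$ or $\nu$.

(b) Under every policy, the state is live with probability at least $7/8$.

(c) At a live state $s$, every action $a\ne k_l^*$ has $V^*(s)-Q^*(s,a)\ge L\varepsilon/16$.

(d) If $|\mathcal K_{l,t}|\ge2$, every robust policy plays action $0$ at all live states of the layer.

By (d), a learner can make at most $\alpha T$ risky trials in a layer before it commits to one prototype. A testing argument stopped at that moment gives the lower bound.

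**Theorem 3 (Minimax rate).** There are absolute constants $c_1,C>0$ such that, for all $L,K,b\ge2$, $\gamma\ge4$, $T\ge1$, and all $\alpha,\delta$ as in Definition 1,
$$\frac{c_1}{b^{5/2}\ln K}\,\mathcal R\ \le\ \mathfrak R_\alpha\ \le\ Cb^2\lambda^{3/2}\,\mathcal R.$$

## 7 Worked Examples

Take $K\ge\gamma^2L$ and $T\ge\gamma^2L^2$, so that neither $K$ nor the trivial bound $LT$ affects the rate. Substituting in (2) and (3) gives the following.

| Setting | Budget | Order of $\mathcal R/\sqrt T$ |
|---|---|---|
| any $b$ | $\alpha\le1/(\gamma^2L)$ | $\gamma L^2$ |
| $b=2$ | $1/(\gamma^2L)\le\alpha\le1/L$ | $\gamma^{1/3}L^{5/3}\alpha^{-1/3}$ |
| $b=2$ | $\alpha\ge1/L$ | $\gamma^{1/3}L^{3/2}\alpha^{-1/2}$ |
| constant $\gamma$ | $\alpha\ge1/L$ | $L^{2-1/b}\alpha^{-1/b}$ |
| any $b$ | $\alpha=1$ | $\max\{\gamma^{1-\frac2b}L^{2-\frac1b},\ \gamma^{\frac{b-1}{b+1}}L^{2-\frac3{2b+2}}\}$ |

The price of full robustness is the ratio of the first row to the last. For fixed $b$,
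$$\frac{\mathfrak R_0}{\mathfrak R_1}=\tilde\Theta\Big(\min\big\{(\gamma^2L)^{1/b},\ (\gamma^2L^{3/2})^{1/(b+1)}\big\}\Big).$$
The price is larger with few prototypes. For $K=2$, the same formulas give $\tilde\Theta(\gamma\sqrt L)$. These are worst-case rates, and a particular instance may be easier.

## 8 Conclusion

In the prototype model a learner can do without exploration, but at a polynomial cost when transitions have few successors. We have determined this cost for every exploration budget. The bounds leave a gap of logarithmic factors and a power of $b$. The lower bound also needs $\gamma\ge4$, so it does not cover exactly equal gaps ($\gamma=1$), where the rate may be smaller.

## Appendix A: Additional Analysis of Algorithm 1

**Backward induction.** A robust policy is one that is greedy for the recursion
$$Q(s,a)=r(s,a)+\min_{k\in\mathcal K_{l,t}}P^k(s,a)V,\qquad V(s)=\max_aQ(s,a).$$
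Replacing $\min$ by $\max$ gives the optimistic policies.

**Computational complexity.** The likelihoods are updated in $O(KL)$ operations per episode. The value computations take $O(|\mathcal S||\mathcal A|Kb)$ operations.

## Appendix B: Proofs of the Upper Bounds

### B.1 Proof of Lemma 1

Fix $l$ and $k$, and let
$$M_t=\prod_{i<t}\frac{P^k(s_{i,l+1}|x_{i,l})}{P_0(s_{i,l+1}|x_{i,l})}.$$
Given the past and $x_{i,l}$, the $i$-th factor has mean at most $1$. Its square root has mean $1-\mathsf H_k(x_{i,l})^2/2\le\exp(-\mathsf H_k(x_{i,l})^2/2)$. Hence
$$M_t\qquad\text{and}\qquad M_t^{1/2}\exp\Big(\tfrac12\sum_{i<t}\mathsf H_k(x_{i,l})^2\Big)$$
are nonnegative supermartingales starting at $1$. By Ville's inequality, each ever reaches $e^\lambda$ with probability at most $e^{-\lambda}$. A union bound over $l$ and $k$ gives failure probability at most $2KLe^{-\lambda}=2\delta/(3T)$.

Suppose none reaches $e^\lambda$. The first bound shows that $k_l^*$ is never removed. Thus every $k\in\mathcal K_{l,t}$ has $M_t\ge e^{-\lambda}$, and the second bound gives (5). ∎

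### B.2 Proof of Proposition 1

The sets are nested, so $\overline V_t$ is nonincreasing and $\underline V_t$ is nondecreasing. Since $\underline V_t\ge\underline V_t^\pi(s_0)$ for every $\pi$, the difference $\overline V_t-\underline V_t$ is at most both $\mathrm{gap}_t$ and $W_t$.

For $t\in\mathcal E$, $\mathrm{gap}_t=W_t$ by definition. For $t\notin\mathcal E$ and $i\le t$,
$$\mathrm{gap}_t=\overline V_t-\underline V_t\le\overline V_i-\underline V_i\le W_i.$$
On $\mathcal G$, backward induction gives $\underline V_t^\pi\le V^\pi\le\overline V_t^\pi$ for every $\pi$. This proves the last claim. ∎

### B.3 Proof of Lemma 2

Let $\pi=\overline\pi_t$, and let $V$ be either $\overline V_t^\pi$ or $\underline V_t^\pi$. Both take values in $[0,L]$. Along a trajectory of $\pi$ under $P_0$, put
$$\mu_l=P_0(x_l)V,\qquad \xi_l=\max_{k\in\mathcal K_{l,t}}|P^k(x_l)V-\mu_l|.$$
Telescoping gives $V(s_0)=\mathbb E\sum_l(V(s_l)-\mu_l)$. Also $|V(s_l)-\mu_l-r(x_l)|\le\xi_l$. Hence
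$$|V(s_0)-V^\pi(s_0)|\le\mathbb E\sum_l\xi_l.\tag{6}$$

For $k\in\mathcal K_{l,t}$, (5) gives some $i<t$ with $\mathsf H_k(x_{i,l})^2\le\beta/(t-1)$. By (4) and Assumption 1, $\|P^k(x)-P_0(x)\|_1\le2\gamma\sqrt{\beta/(t-1)}$ throughout the layer. Thus $\xi_l\le\gamma L\sqrt{\beta/(t-1)}$. Add (6) for the two choices of $V$. ∎

### B.4 Proof of Lemma 3

Keep the notation of B.3, and let $\sigma_l^2$ be the variance of $V$ under $P_0(x_l)$. Since $V(s_L)=0$,
$$\mathbb E\sum_l\sigma_l^2=\mathbb E\sum_l\big(V(s_{l+1})^2-\mu_l^2\big)\le\mathbb E\sum_l\big(V(s_l)^2-\mu_l^2\big)\le2L\,\mathbb E\sum_l\big(V(s_l)-\mu_l\big)_+.$$
On $\mathcal G$, the true prototype is among those in the maximum or minimum that defines $V$. For $V=\overline V_t^\pi$, the terms $V(s_l)-\mu_l$ are therefore nonnegative, and their expected sum is $V(s_0)\le L$. For $V=\underline V_t^\pi$, each term is at most $r(x_l)\le1$. In both cases $\mathbb E\sum_l\sigma_l^2\le2L^2$.

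Write $y=y_t(x_l)$, $w=w_t(x_l,s')$ and $\tilde p=P_0(s'|x_l)+1/L$. From $w^2\le y(\tilde p+w)$ we get $w\le\sqrt{y\tilde p}+y$. Summing over at most $b$ successors and using Cauchy–Schwarz,
$$\xi_l\le\sum_{s'}w_t(x_l,s')\,|V(s')-\mu_l|\le\sqrt{by(\sigma_l^2+bL)}+bLy.$$
A second application of Cauchy–Schwarz gives
$$\mathbb E\sum_l\xi_l\le\sqrt{bY_t(2+b)L^2}+bLY_t\le bL\big(\sqrt{2Y_t}+Y_t\big).$$
If $Y_t\le1$, adding (6) for the two choices of $V$ proves the lemma. If $Y_t>1$, use $W_t\le L$. ∎

### B.5 Proof of Lemma 4

Fix $l$ and write $x_t=x_{t,l}$. We show that for every $\eta\in(0,1]$,
$$\#\{t\in\mathcal E:y_t(x_t)>\eta\}\le Cb^2N\lambda^2/\eta.\tag{7}$$
Integrating over $\eta$, with the trivial bound $T$ for $\eta<1/T$, then proves the lemma.

For each $t$ counted in (7), choose a *witness* $k_t\in\mathcal K_{l,t}$ and a successor $s_t'$ attaining $y_t(x_t)$. Put $p_t=P_0(s'_t|x_t)$ and $w_t=|P^{k_t}(s_t'|x_t)-p_t|$. Then
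$$w_t^2>\eta\,(p_t+1/L+w_t).\tag{8}$$
The bracket lies in $[v,2v)$ for one of at most $\log_2(6L)\le C\lambda$ values $v\in\{1/L,2/L,4/L,\dots\}$. Fix $v$, and let $I$ be the corresponding set of episodes. It suffices to prove $|I|\le Cb^2N\beta/\eta$.

Set $\omega=\sqrt{\eta v}$. For $t\in I$, we have $w_t>\omega$, $p_t<2v$ and $\eta<w_t<2v$. Define a distance between prototypes by
$$\rho(k,k')=\max_{x\in\mathcal X_l}\|P^k(x)-P^{k'}(x)\|_1.$$

**Step 1: a set of $\rho$-diameter at most $\omega$ contains the witness for at most $17\beta/\eta$ episodes of $I$.**

Let $t$ be the last such episode and $i$ an earlier one. Then
$$w':=|P^{k_t}(s_i'|x_i)-p_i|\ge w_i-\omega/2\ge w_i/2.$$
Keeping only the coordinate $s'_i$ and using (8),
$$\mathsf H_{k_t}(x_i)^2\ge\frac{w'^2}{4(p_i+w')}\ge\frac{w_i^2}{16(p_i+w_i)}>\frac\eta{16}.$$
By (5), there are at most $16\beta/\eta$ such $i$.

**Step 2: many surviving prototypes are close to the truth at two pairs.**

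Let $m=\lceil2^{13}b^2N\beta/\eta\rceil$. We may assume $|I|>m$. Put $h=\sqrt{2\beta/m}$, so that
$$h\le\frac{\sqrt{\eta/N}}{64b}\le\sqrt v.\tag{9}$$
Let $\tau$ be the $(m+1)$-st element of $I$. Exploratory episodes are $q$ apart, so $\tau-1\ge m/\alpha$.

Let $Z$ be a maximal subset of $\mathcal K_{l,\tau}$ with pairwise $\rho$-distances greater than $\omega/2$. The closed balls of radius $\omega/2$ around its members cover $\mathcal K_{l,\tau}$, and hence all witnesses from episode $\tau$ on. Step 1 gives
$$|I|\le m+17|Z|\beta/\eta.\tag{10}$$

Average (5) over $k\in Z$. For some $i<\tau$, the average of $\mathsf H_k(x_i)^2$ is at most $\alpha\beta/m$. By Markov's inequality, there is $Z_1\subseteq Z$ with $|Z_1|\ge|Z|/2$ on which $\mathsf H_k(x_i)\le\sqrt\alpha\,h$.

Repeat this argument with $Z_1$ and the first $m$ elements of $I$. We obtain $j\in I$ and $Z_2\subseteq Z_1$ with $|Z_2|\ge|Z|/4$ on which $\mathsf H_k(x_j)\le h$.

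**Step 3: packing.**

Fix a pair $x$ and omit one of its successors. Suppose that, for all prototypes in a set $Z'\subseteq Z$, the probability of each remaining successor $s'$ is within $R_{s'}>0$ of its true value. We claim that
$$|Z'|\le\prod_{s'}\max\{1,\,16b\gamma R_{s'}/\omega\}.\tag{11}$$
By Assumption 1, two members of $Z$ are more than $\omega/(2\gamma)$ apart in $\ell_1$ at $x$. The omitted coordinate carries at most half of this distance, so some remaining coordinate differs by more than $\omega/(4b\gamma)$. Cut the range of coordinate $s'$ into $\lceil8b\gamma R_{s'}/\omega\rceil$ intervals of at most that length. Each resulting cell contains at most one member of $Z'$. Since $\lceil a\rceil\le\max\{1,2a\}$, (11) follows.

Apply (11) to $Z_1$ at $x_i$. By (4), we may take $R_{s'}=\sqrt\alpha\,h$. By (9), $v\ge1/L$ and $N\le\Gamma$, each factor is at most $\sqrt{\Gamma/N}$. Hence
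$$|Z_1|\le(\Gamma/N)^{(b-1)/2}.$$

Next apply (11) to $Z_2$ at $x_j$, omitting a successor other than $s'_j$. One exists because $w_j>0$. By (4), every coordinate is within $h$ of the truth. It is also within $\gamma\sqrt\alpha\,h$, by Assumption 1 and the bound at $x_i$. Its factor is therefore at most $\sqrt{z/N}$.

For the coordinate $s'_j$ we can do better. The bound $|\sqrt{P^k(s_j'|x_j)}-\sqrt{p_j}|\le h$ gives the radius $h(2\sqrt{p_j}+h)\le4h\sqrt v$. By (9), its factor is at most $\max\{1,\gamma/\sqrt N\}$. Thus
$$|Z_2|\le(z/N)^{(b-2)/2}\max\{1,\gamma/\sqrt N\}.$$

Since also $|Z|\le K$, we conclude that $|Z|\le4\Psi(N)=4N$. Substituting in (10) completes the proof. ∎

### B.6 Proof of Theorem 1

We always have $\sum_t\mathrm{gap}_t\le LT$. On $\mathcal G$, Proposition 1 and Lemma 2 give
$$\mathrm{Reg}\le\sum_t\mathrm{gap}_t\le L+4\gamma L^2\sqrt{\beta T}.$$
This settles the case $\Gamma\le1$.

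Suppose $\Gamma>1$. A random variable $y\in[0,1]$ satisfies $\mathbb Ee^{-y}\le e^{-\mathbb Ey/2}$. Write $\mathbb E_t$ for expectation given the episodes before $t$. For each layer, the running product over $t\in\mathcal E$ of
$$\exp\big(\tfrac12\mathbb E_ty_t(x_{t,l})-y_t(x_{t,l})\big)$$
is therefore a supermartingale. Except with probability $Le^{-\lambda}\le\delta/(3T)$, every layer satisfies
$$\sum_{t\in\mathcal E}\mathbb E_ty_t(x_{t,l})\le2\sum_{t\in\mathcal E}y_t(x_{t,l})+2\lambda.$$
On this event and $\mathcal G$, Lemma 4 yields $\sum_{t\in\mathcal E}Y_t\le CLb^2N\lambda^3$.

By Proposition 1, each $\mathrm{gap}_t$ is at most the width in the latest exploratory episode. Using Lemma 3, $q\le2/\alpha$ and $|\mathcal E|\le\alpha T$,
$$\sum_t\mathrm{gap}_t\le q\sum_{t\in\mathcal E}W_t\le\frac{10bL}\alpha\sqrt{\alpha T\sum_{t\in\mathcal E}Y_t}\le Cb^2\lambda^{3/2}\sqrt{L^3TN/\alpha}.$$
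The failure event adds at most $\delta L\le\mathcal R$ to the expected regret. ∎

### B.7 Proof of Theorem 2

On $\mathcal G$, $V^*(s_0)\le\overline V_T$ and $V^{\underline\pi_T}(s_0)\ge\underline V_T$. By Proposition 1, $\overline V_T-\underline V_T\le\frac1T\sum_t\mathrm{gap}_t$. Apply Theorem 1. ∎

## Appendix C: Proofs for the Lower Bound

### C.1 Proof of Lemma 5

If $\alpha D<2^{10}$, take $n=2$, $f\equiv0$, $g(1)=0$ and $g(2)=\mathbf e_1$. Property (a) follows from $D\le\gamma^2L$. The numbers in (b) are $2$ and $\gamma/2$, so (b) holds.

Otherwise $\Gamma>1$ and $N=\alpha D\ge2^{10}$. Let $m=\lfloor\log_2N\rfloor$ and $n=2^m$. Then $N/2<n\le N=\Psi(N)\le\Psi(n)$. Identify $[n]$ with the binary strings whose bits are indexed by $j=0,\dots,m-1$. Put $\theta=2+1/m$ and $\Lambda=32bm$. Note that $\theta^e\le2^{e+1}$ for $0\le e\le m$.

**A family of codes.** Assign each bit a distinct *slot* $(c,e)$, consisting of a coordinate $c\in[d]$ and an integer exponent $0\le e<m$. The bit has weight $\theta^e$. Encode a string as the sum of $\theta^e\mathbf e_c$ over its nonzero bits.

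Consider two distinct strings, and let $w$ be the largest weight of a bit on which they differ. In that bit's coordinate, their codewords differ by at least
$$w-\frac{w-1}{\theta-1}=\frac{w+m}{m+1}.$$
In every coordinate they differ by at most $2w$. Their $\ell_1$ distance therefore lies in
$$\big[\max\{1,\,w/(m+1)\},\ 2dw\big].\tag{12}$$
Also, a coordinate whose largest exponent is $e$ has value at most $2\theta^e\le4\cdot2^e$.

We will choose $f$ and $g$ in this family so that
$$f_d\le\frac{2\gamma}{\sqrt n},\qquad\|f\|_\infty,\|g\|_\infty\le8\sqrt{\frac zn},\qquad\|g\|_\infty\le16\Lambda\sqrt{\frac\Gamma n},\tag{13}$$
and so that corresponding $\ell_1$ distances under $f$ and $g$ are within a factor $\gamma/4$.

**The case $d=1$.** Give bit $j$ the slot $(1,j)$, and let both $f$ and $g$ be this code. Its values are at most $2n$. The inequality $n\le\Psi(n)$ gives $n\le\sqrt{\Gamma/n}$ and $n\le\gamma/\sqrt n$. Hence (13) holds.

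**The case $d\ge2$.** For an integer $A\ge0$, allow every slot except $(d,e)$ with $e\ge A$. Assign the bits to the allowed slots in order of increasing exponent, breaking ties by coordinate. Call the resulting code $F_A$. Bit $j$ has exponent
$$e_A(j)=\max\Big\{\Big\lfloor\frac jd\Big\rfloor,\Big\lfloor\frac{j-A}{d-1}\Big\rfloor\Big\}.$$
Consequently
$$\|F_A\|_\infty\le4\max\big\{n^{1/d},\ (n2^{-A})^{1/(d-1)}\big\}.$$
The last coordinate of $F_A$ is zero if $A=0$, and at most $2^{A+1}$ otherwise. Choose
$$A=\lfloor\log_2\max\{1,\gamma/\sqrt n\}\rfloor,\qquad B=\lfloor\log_2\max\{1,\gamma/\Lambda\}\rfloor,$$
and set $f=F_A$ and $g=F_{A+(d-1)B}$.

From $n\le\Psi(n)$ we have $n^{1/d}\le\sqrt{\Gamma/n}$ and $(n2^{-A})^{1/(d-1)}\le2\sqrt{z/n}$. These give the bounds on $f$ in (13), and
$$\|g\|_\infty\le4\max\big\{\sqrt{\Gamma/n},\ 2^{1-B}\sqrt{z/n}\big\}.$$
Both bounds on $g$ follow, using $\Gamma\le z\le\gamma^2\Gamma$ and $2^{-B}\le\min\{1,2\Lambda/\gamma\}$.

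If $B=0$, then $f=g$. Otherwise $2^B\le\gamma/\Lambda$. Each bit's two exponents differ by at most $\min\{B,m\}$, so its two weights are within a factor $2^{B+1}$. By (12), corresponding distances are within a factor
$$2d(m+1)2^{B+1}\le8bm\,2^B\le\gamma/4.$$

**Verification of (a) and (b).** By (13) and $z\le\gamma^2L$, both codes have the stated range. Since $n\ge2^{10}$, we have $f_d\le\gamma/16$. Since $\alpha z\le\Gamma$, the sum in (a) is at most
$$C\Lambda^2\Gamma/n\le2C\Lambda^2\gamma^2L/D.$$
As $m\le\log_2K$, (a) follows.

For (b), let $\mu\ge1$ be the smaller of $\|f(k)-f(k')\|_1$ and $\|g(k)-g(k')\|_1$. Both lie in $[\mu,\gamma\mu/4]$. Passing from $f$ to $f^i$ shifts the last coordinate of the difference by $0$ or $\pm\gamma/4$. That coordinate had absolute value at most $\gamma/16$, so the shift cannot decrease the norm. All $n+1$ distances therefore lie in $[\mu,\gamma\mu/2]$. Finally, $\|v\|_1\le\|\varphi(v)\|_1\le2\|v\|_1$, which gives (b). ∎

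### C.2 Proof of Lemma 6

**Validity and (a).** Every perturbation sums to zero. Its entries have size at most $32b\varepsilon\sqrt L\le1/(4b)$ when $c_0$ is small. Every base probability other than $\nu_d$ is at least $1/(2b)$.

Since $0\le\Delta f_d\le\varepsilon/4$, the probability $\chi$ of moving to the dead state under risky action $i$ and prototype $k$ satisfies
$$\chi\in[u-\varepsilon,\ u-3\varepsilon/4]\ \text{ if }i=k,\qquad\chi\in[u,\ u+\varepsilon/4]\ \text{ if }i\ne k.\tag{14}$$
For small $c_0$ we have $\varepsilon\le u/2$. This proves (a) and shows that the kernels are probability distributions. Also $r_0\in[0,1]$, each pair has at most $b$ successors, and Assumption 1 follows from Lemma 5(b).

**(b)** By (14), the probability of reaching a dead state is at most $2uL_1\le1/8$.

**(c)** Dead states have value $0$. All live states of layer $l$ have the same optimal value $v_l$, and $v_{L_1}=L_2$. For $l<L_1$, the safe action has value $v_{l+1}$ and a risky action has value $v_{l+1}+r_0-\chi v_{l+1}$. By backward induction and (14),
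$$L_2\le v_{l+1}\le v_l\le v_{l+1}+L_2\varepsilon/2.$$
Thus $v_l\le L_2(1+L_1\varepsilon/2)$.

A risky action other than $k_l^*$ has $r_0-\chi v_{l+1}\le-L_2\varepsilon/2$, so it is worse than the safe action. For action $k^*_l$, using $uL_1\le1/16$,
$$r_0-\chi v_{l+1}\ge\frac{L_2\varepsilon}4-\frac{uL_1L_2\varepsilon}2\ge\frac{L_2\varepsilon}8\ge\frac{L\varepsilon}{16}.$$

**(d)** For any announced sets, the robust value is $0$ at dead states. At the live states of layer $l+1$ it has a common value $\underline v\ge L_2$, because the safe action is always available. If $|\mathcal K_{l,t}|\ge2$, then each risky action $i$ faces some prototype $k\ne i$. Its robust value is at most $\underline v+r_0-u\underline v<\underline v$, while the safe action has robust value $\underline v$. ∎

### C.3 Proof of Theorem 3

The upper bound is Theorem 1. For the lower bound, take the instance of Section 6 and any $\alpha$-robust learner.

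Fix a layer $l<L_1$ and the true prototypes of all other layers. Let $\mathbb P_k$ be the law of the interaction when $k_l^*=k$. Let $\mathbb P_\circ$ be its law when layer $l$ uses the base distributions $\frac1b\mathbf 1$ and $\nu$. By Lemma 6(a), these laws have the same possible histories. The budget condition of Definition 1 therefore holds under $\mathbb P_\circ$ as well.

**The stopped experiment.** Let $\tau$ be the first episode with $|\mathcal K_{l,\tau}|=1$, and put $\tau=T+1$ if there is none. The *stopped record* consists of the learner's private randomness and the trajectories before episode $\tau$. It determines $\tau$ and, when $\tau\le T$, the set $\mathcal K_{l,\tau}$.

Let $T_i$ count the episodes before $\tau$ in which action $i\ge1$ is played at a live state of layer $l$. By Lemma 6(d),
$$\sum_{i=1}^nT_i\le\alpha T.\tag{15}$$

**Information in the stopped record.** If two distributions satisfy $p'\ge p/2$ coordinatewise, then
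$$\mathrm{KL}(p\|p')\le\sum_c\frac{(p_c-p'_c)^2}{p'_c}\le2\sum_c\frac{(p_c-p'_c)^2}{p_c}.$$
Also $\|\varphi(v)\|_2^2\le b^2\|v\|_\infty^2$. At a safe pair, the divergence from the base law to prototype $k$ is therefore at most $2b^3\Delta^2\|g(k)\|_\infty^2$. At risky action $i$, it is at most
$$4b^3\Delta^2\|f(k)\|_\infty^2+16L\Delta^2f_d(k)^2+(4b^3+16L)\,\varepsilon^2\,\mathbf 1\{i=k\}.$$

Let $\mathrm{KL}_k$ be the divergence from $\mathbb P_\circ$ to $\mathbb P_k$ on the stopped record. The chain rule, (15) and Lemma 5(a) give
$$\frac1n\sum_k\mathrm{KL}_k\le Cb^3T\Big(\Delta^2(b\ln K)^2\frac{\gamma^2L}D+\frac{\alpha L\varepsilon^2}n\Big)\le Cb^5(\ln K)^2\,\frac{TL\varepsilon^2}D\le Cc_0^2.$$
The second step uses $\Delta=4\varepsilon/\gamma$ and $\alpha/n\le2^9/D$. Choose $c_0$ so that the right side is at most $1/32$. By Pinsker's and Jensen's inequalities, the total variation distances on the stopped record average at most $1/8$.

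**Counting correct actions.** Define
$$U_k=\frac1T\Big(T_k+(T+1-\tau)\,\mathbf 1\{\tau\le T,\ \mathcal K_{l,\tau}=\{k\}\}\Big).$$
These are nonnegative functions of the stopped record, and $\sum_kU_k\le1$. Hence
$$\frac1n\sum_k\mathbb E_kU_k\le\frac1n\sum_k\mathbb E_\circ U_k+\frac18\le\frac58.$$

Let $G_k$ count all episodes in which action $k$ is played at a live state of layer $l$. If every announced set for this layer contains $k$, then $G_k\le TU_k$. This event has $\mathbb P_k$-probability at least $1-\delta\ge7/8$. Therefore
$$\frac1n\sum_k\mathbb E_kG_k\le\frac{3T}4.$$
By Lemma 6(b), the expected number of episodes with a live state and a wrong action at layer $l$, averaged over $k$, is at least $T/8$.

**Summing over layers.** Draw the $k_l^*$, $l<L_1$, independently and uniformly. The preceding bound holds for each layer conditionally on the others. For every policy $\pi$,
$$V^*(s_0)-V^\pi(s_0)=\mathbb E_\pi\sum_l\big(V^*(s_l)-Q^*(x_l)\big),$$
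and every summand is nonnegative. By Lemma 6(c) and $L_1\ge L/3$, the expected regret averaged over $k^*$ is at least
$$L_1\cdot\frac T8\cdot\frac{L\varepsilon}{16}\ge\frac{L^2T\varepsilon}{384}=\frac{c_0}{384\,b^{5/2}\ln K}\,\mathcal R.$$
Some choice of $k^*$ attains at least this average. ∎
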